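# Limits of tuning parameter calibration for personalized prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized calibration gives every patient their own ridge tuning parameter. We determine how much this can achieve in linear regression with fixed design and Gaussian noise. The price of a method is the worst-case ratio, over patients and signal sizes, between its mean squared error and the risk bound of ridge regression with known signal size. For known noise level and every design, we find the smallest price up to universal constants in three settings: personalized calibration, one fitted vector for all patients, and one ridge tuning parameter for all patients. The largest gain from personalization over designs of rank $q$ is of order $\sqrt{q/\log q}$. It occurs under orthonormal design, where even $e^{O(q)}$ prespecified strata of patients gain only a constant factor. For unknown noise level, we find the order of the best personalized price. Without residual degrees of freedom, it is that of least squares.

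**Keywords:** personalized prediction, tuning parameter calibration, ridge regression, lower bounds, adaptive validation, discrepancy principle.

## 1. Introduction

A physician who predicts a treatment response from genomic data needs the prediction to be accurate for the patient at hand. A small average error over a population does not ensure this. Since genomic covariates are numerous, such predictions are often computed by ridge regression, and their accuracy then depends on a tuning parameter.

For the averaged error, calibration is well understood. With Gaussian noise of known level, the best ridge estimator can be matched at almost no cost [2]. Hellton and Hjort [13] and Huang, Düren, Hellton, and Lederer [14] argue that individual errors call for individual tuning parameters. The latter authors support this with an oracle inequality for a scheme called $\mathrm{PAV}_{\mathrm{edr}}$, which needs no knowledge of the noise.

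That inequality leaves the benefit of personalization open. It concerns orthonormal design, its Gaussian version has the order of the least-squares error, and in that setting the scheme selects the same tuning parameter for every patient (Section 4.1). Moreover, if the regression vector lies in a Euclidean ball of known radius, a single ridge estimator is nearly minimax for all patients at once [9, 17]. On such balls, personalization can therefore help substantially only because the radius is unknown.

In this paper, we quantify the cost of not knowing the radius, in the worst case over patients and under Gaussian noise. Take, for instance, orthonormal design in dimension $p$, known noise level, and candidate tuning parameters up to $p$. The mean squared errors are then inflated by factors of the following orders.

| Method | Inflation factor |
|---|---|
| Least squares | $p$ |
| Best single estimator for all patients | $\sqrt{p\log p}$ |
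| Best method with $S$ prespecified strata | $\log p+S^{-2/p}\sqrt{p\log p}$ |
| Best personalized calibration | $\log p$ |

Apart from the upper bound for strata, our results cover every design matrix, and all constants are universal. We also determine how far a personalized method can go without knowing the noise level.

The logarithm in the last row is classical for a single linear functional with known noise level [6, 7, 11, 16]. Bickel and Ritov [3] and Han [12] show that one plug-in estimator can fail for large classes of functionals over a fixed parameter set. In our problem there is no such failure on any fixed ball; it arises from calibration alone. In the positive direction, one data-driven tuning parameter can serve a whole scale of global norms [5]. To our knowledge, the sharp prices of common and stratified methods, and the sharp dependence on the residual degrees of freedom, are new.

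Our lower bounds build on the constrained risk inequality [6], on priors from signal detection [15], and on the idea of letting the target vary with the hypothesis [12]. Our upper bounds use adaptive validation [8, 16] and a version of Morozov's discrepancy principle. The square-root fluctuations of the residuals behind that principle are analyzed in [4] for global losses.

Section 2 defines the price, and Section 3 states the results. Section 4 describes calibration schemes that attain the bounds, Section 5 evaluates the bounds for specific designs, and Section 6 concludes. The proofs are in the Appendix.

## 2. Problem Setup

We observe
$$
y=X\beta^*+u,\qquad u\sim\mathcal N[0,\sigma^2I_n],
$$
where $X\in\mathbb R^{n\times p}$ is fixed and has rank $q\ge1$. As in [14], the vector $\beta^*$ lies in the row space of $X$. The target is $z^\top\beta^*$, where $z$ holds the covariates of a patient. Only the projection of $z$ onto the row space matters, so we take $z$ in that space too.

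Let $0<\lambda_1\le\dots\le\lambda_q$ be the nonzero eigenvalues of $X^\top X$, in *increasing* order. The ridge estimator is
$$
\hat\beta[s]:=(X^\top X+sI)^{-1}X^\top y .
$$
We use the pseudo-inverse at $s=0$ and set $\hat\beta[\infty]:=0$.

Put $\rho_t[z]:=z^\top(X^\top X+tI)^{-1}z$. Adding the variance and the largest squared bias gives
$$
\sup_{\|\beta^*\|_2^2\le\sigma^2/t}\mathbb E\big(z^\top\hat\beta[t]-z^\top\beta^*\big)^2=\sigma^2\rho_t[z].\tag{2.1}
$$
This is the minimax risk among linear estimators on that ball [17], and it is within a factor $1.25$ of the minimax risk among all estimators [9]. A good calibration should come close to (2.1) without knowing $t$. We fix the largest candidate value $T>0$ and impose no upper bound on $\|\beta^*\|_2$.

**Definition 2.1 (Price).** The price of a predictor $\hat\theta[z]$, that is, of a measurable function of $(z,y)$, is
$$
\sup_{0<t\le T}\ \sup_{\|\beta^*\|_2^2\le\sigma^2/t}\ \sup_{z\ne0}\ \frac{\mathbb E(\hat\theta[z]-z^\top\beta^*)^2}{\sigma^2\rho_t[z]} .
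$$

We compare the infima of the price over four classes of predictors. All of them may use $X$, $T$, and $\sigma$.

- $\mathsf P_{\rm pers}$: all predictors.
- $\mathsf P_{\rm fit}$: predictors $z^\top\hat\beta$, where the estimator $\hat\beta$ is arbitrary but does not depend on $z$.
- $\mathsf P_{\rm tune}$: predictors $z^\top\hat\beta[\hat s]$, where $\hat s\in[0,\infty]$ depends on $y$ but not on $z$. Cross-validated ridge regression is an example.
- $\mathsf P_S$: predictors that split the covariate space into at most $S$ Borel sets, fixed before $y$ is seen, and use one arbitrary estimator of $\beta^*$ on each set.

Thus $\mathsf P_{\rm pers}\le\mathsf P_S\le\mathsf P_1=\mathsf P_{\rm fit}\le\mathsf P_{\rm tune}$. We also write $\mathsf P_{\rm free}$ for the infimum over all predictors that do not use $\sigma$, with the price maximized over $\sigma>0$ as well.

The symbols $\lesssim$ and $\asymp$ hide universal positive constants only.

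## 3. Methodology

Our results are expressed through
$$
M_j:=\frac T{\lambda_j},\qquad L:=1+\log(1+M_1),\qquad \Phi[N,V]:=\sqrt{N\log\Big(1+\frac{V^2}N\Big)} ,
$$
with $\Phi[0,V]:=0$. The number $M_j$ is the noise-to-signal ratio in the $j$th eigendirection on the smallest ball. The function $\Phi$ increases in both arguments, is at most $V$, and is of order $V$ when $V^2\le N$. Least squares has price $1+M_1$.

We first determine how far any method can improve on this.

**Theorem 3.1 (Personalized calibration).** *Let $\nu:=1+(n-q)/2$. For every design and every $T>0$,*
$$
\mathsf P_{\rm pers}\asymp L\qquad\text{and}\qquad\mathsf P_{\rm free}\asymp1+\nu\big((1+M_1)^{1/\nu}-1\big).
$$
*Both orders are attained by ridge regression with a personalized tuning parameter.*

The first statement is the classical logarithm, which we include as a baseline. The second shows that $2\log(1+M_1)$ residual degrees of freedom suffice to retain it. If $q=n$, as is typical for genomic data, then $\mathsf P_{\rm free}\asymp1+M_1$. A scheme that does not know the noise level then gains at most a constant over least squares. This is a quantitative relative of Bakushinskii's veto [1].

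The next two theorems are our main results.

**Theorem 3.2 (One estimator for all patients).** *For every design and every $T>0$,*
$$
\mathsf P_{\rm fit}\asymp L+\max_{1\le j\le q}\Phi[j,M_j].
$$

The additional term has a simple source. A common estimator must decide whether to shrink the $j$ weakest directions. A signal spread over these directions is hard to detect, yet it matters greatly to a patient whose covariates are aligned with it. A personalized method only has to examine that patient's own direction.

To describe a common tuning parameter, set
$$
h_j[s]:=\frac s{\lambda_j+s},\qquad N[s]:=\sum_{j=1}^qh_j[s]^4,\qquad V[s]:=\max_{1\le j\le q}M_j(1-h_j[s])^2.\tag{3.1}
$$

**Theorem 3.3 (One tuning parameter for all patients).** *For every design and every $T>0$,*
$$
\mathsf P_{\rm tune}\asymp L+\sup_{s>0}\Phi\big[N[s],V[s]\big].
$$

The two common prices can differ polynomially (Example 5.2). Together, the theorems give the largest possible benefit of personalization.

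**Corollary 3.1 (Largest gain).** *For every design of rank $q$ and every $T>0$,*
$$
\frac{\mathsf P_{\rm fit}}{\mathsf P_{\rm pers}}\le\frac{\mathsf P_{\rm tune}}{\mathsf P_{\rm pers}}\lesssim\sqrt{\frac q{\log(2q)}} .
$$
*Both ratios have this order if $X^\top X=I_p$ and $T=p$.*

One might hope to obtain most of this gain by grouping patients according to their covariates. This requires an enormous number of groups.

**Theorem 3.4 (Stratification).** *For every design, $T>0$, and $S\ge1$,*
$$
\mathsf P_S\ge\tfrac16\max_{1\le j\le q}S^{-2/j}\,\Phi[j,M_j].
$$
*If $X^\top X=I_p$, then $\mathsf P_S\asymp L+S^{-2/p}\,\Phi[p,T]$.*

Under orthonormal design, $2^p$ strata thus improve on a single stratum by at most a constant factor. For $T=p\ge2$, the order of $\mathsf P_{\rm pers}$ is reached exactly when $S^{4/p}$ is at least of order $p/\log p$.

## 4. Algorithms

### 4.1. Connections to the edr estimator

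The euclidean distance ridge (edr) of [14] minimizes $\|y-X\beta\|_2^2+r\|\beta\|_2$. It has the same solution path as ridge regression, with $r=2s\|\hat\beta[s]\|_2$ [14, Theorem 4.1]. Our results on data-driven tuning parameters therefore apply to it unchanged.

Under orthonormal design, the edr equals $(1-r/(2\|X^\top y\|_2))X^\top y$ for $r<2\|X^\top y\|_2$. The absolute cosine $c$ between $z$ and the estimator is then constant along the path. Two predictions differ by $c\|z\|_2|r'-r''|/2$, while $\mathrm{PAV}_{\rm edr}$ tolerates $c\|z\|_2(r'+r'')$. Hence all its tests pass, and every patient receives the prediction of the smallest grid value. The scheme below keeps the pairwise tests but changes their thresholds.

### 4.2. Personalized calibration

If $\sigma$ is known, set $\hat\sigma:=\sigma$ and $\Psi:=\log(1+M_1)$. If $\sigma$ is unknown and $n>q$, set
$$
\hat\sigma^2:=\frac{\|y-X\hat\beta[0]\|_2^2}{n-q},\qquad\Psi:=\nu\big((1+M_1)^{1/\nu}-1\big).
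$$
If $\sigma$ is unknown and $n=q$, we simply use least squares.

**Definition 4.1 (Personalized rule).** Given $z\neq0$, define $0=t_0<t_1<\cdots$ by $\rho_{t_k}[z]=2^{-k}\rho_0[z]$. Let $\hat k$ be the largest $k$ such that $t_k\le T$ and
$$
\big|z^\top(\hat\beta[t_i]-\hat\beta[t_{i'}])\big|\le2\hat\sigma\sqrt\Psi\,\Big(\sqrt{\rho_{t_i}[z]}+\sqrt{\rho_{t_{i'}}[z]}\Big)\qquad\text{for all }i,i'\le k.
$$
The prediction is $z^\top\hat\beta[t_{\hat k}]$.

### 4.3. Common calibration

Let $X=\sum_j\sqrt{\lambda_j}\,w_jv_j^\top$ be a singular value decomposition, and put $Y_j:=w_j^\top y$. We consider paths of the form
$$
\hat\beta_h[s]:=\sum_{j=1}^q(1-h_j[s])\,\lambda_j^{-1/2}\,Y_j\,v_j,\qquad s\ge0 .
$$
The *ridge path* has $h_j$ as in (3.1). The *cut-off path* has $h_j[s]:=\min\{1,(s-j+1)_+\}$ and removes the principal components one by one. For either path, $N[s]$ and $V[s]$ are computed from $h$ as in (3.1).

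**Definition 4.2 (Capped discrepancy rule).**

*Step 1:* Compute $K:=L+\sup_s\Phi[N[s],V[s]]$ and the cap $\bar s:=\min\{s\ge0:V[s]\le3K\}$.

*Step 2:* Compute the centered residual $D[s]:=\sum_jh_j[s]^2(Y_j^2/\sigma^2-1)$.

*Step 3:* Return $\hat\beta_h[\hat s]$, where $\hat s:=\min\big\{\bar s,\ \inf\{s:D[s]>20K\}\big\}$.

**Lemma 4.1 (Price of the capped discrepancy rule).** *On either path, this estimator has price $\lesssim K$.*

The cut-off path attains the order in Theorem 3.2, and the ridge path attains the order in Theorem 3.3.

## 5. Application to Specific Designs

**Example 5.1 (Decaying eigenvalues).** Let $q\ge2$ and $T=1$, and let the eigenvalues be $1^{-\alpha},\dots,q^{-\alpha}$ with $\alpha>0$. Then $M_1=q^\alpha$ and $M_{\lceil q/2\rceil}\ge(q/2)^\alpha$. Hence
$$
\Phi[q/2,(q/2)^\alpha]\lesssim\mathsf P_{\rm fit}\le\mathsf P_{\rm tune}\lesssim L+\Phi[q,q^\alpha].
$$
Up to constants depending on $\alpha$, both common prices are $q^\alpha$ for $\alpha\le1/2$ and $\sqrt{q\log q}$ for $\alpha>1/2$. The personalized price is $\log q$.

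For the eigenvalues $e^{-1},\dots,e^{-q}$, in contrast, $L\asymp q$ and $\Phi[q,e^q]\lesssim q$. All three prices are then of order $q$.

**Example 5.2 (One weak direction).** Let $q\ge2$, $T=1$, $\lambda_1=q^{-1/6}$, and $\lambda_2=\dots=\lambda_q=1$. Since $\Phi[j,1]\le1$, we have $\mathsf P_{\rm fit}\asymp\mathsf P_{\rm pers}\asymp\log q$. On the ridge path, $V[\lambda_1]\ge q^{1/6}/4$ and $N[\lambda_1]\ge q^{1/3}/32$. Hence $\mathsf P_{\rm tune}\asymp q^{1/6}$, which is the order of the price of least squares.

In this example, a good common estimator exists, and personalized ridge regression matches it. No common calibration of ridge regression comes close.

Our last example concerns methods that aim at the averaged error. It is a version of an observation of Efron and Morris [10] on the James–Stein estimator.

**Example 5.3 (Estimators that are good on average).** Let $X^\top X=I_p$ and $\beta^*\sim\mathcal N[0,\sigma^2I_p]$. The mean of $\|\hat\beta-\beta^*\|_2^2$ is $p\sigma^2$ for least squares and $p\sigma^2/2$ for the best ridge estimator. Every estimator for which it is at most $3p\sigma^2/4$ has price at least $p/50$, whatever the value of $T$.

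## 6. Conclusion

For Gaussian noise of known level, we have determined the order of the best personalized and the best common calibration for every design. Personalization can reduce the price by a factor of order $\sqrt{q/\log q}$ and never by more. This supports the premise of [13, 14] and marks its limit. Knowledge of the noise level, or enough residual degrees of freedom, is necessary for reaching the logarithmic price.

The price refers to the worst-off patient and allows arbitrarily strong signals, so it does not describe the gain for a typical patient. The lower bounds for common and stratified methods remain valid for unknown noise level, but we have not determined the sharp orders in that case. The sharp order of $\mathsf P_S$ for general designs also remains open.

## Appendix A. Proofs

### A.1. Preliminaries

By scaling, we take $\sigma=1$ unless stated otherwise. Put $\mu_j:=\sqrt{\lambda_j}\,v_j^\top\beta^*$, $a_j:=v_j^\top z/\sqrt{\lambda_j}$, and $\tau:=t/T\in(0,1]$. Then $Y_j=\mu_j+\xi_j$ with independent standard normal $\xi_j$. The remaining $n-q$ coordinates of $y$ are independent pure noise. The target is $a^\top\mu$, and the ball and the benchmark become
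$$
\tau\sum_jM_j\mu_j^2\le1,\qquad\rho_t=\sum_j\frac{a_j^2}{1+\tau M_j}.\tag{A.1}
$$

We index predictors by $a$. A predictor with finite price $P$ satisfies
$$
\mathbb E_0\,\hat\theta[a]^2\le P\sum_j\frac{a_j^2}{1+M_j},\tag{A.2}
$$
$$
\mathbb E_\mu(\hat\theta[a]-a^\top\mu)^2\le P\|a\|_2^2\qquad\text{for all }\mu\in\mathbb R^q.\tag{A.3}
$$
For (A.2), take $\mu=0$ and $\tau=1$. For (A.3), take $\tau$ small enough. The lower bounds use only these two properties. Since the minimax risk for an unrestricted normal mean is one, (A.3) implies $P\ge1$.

The elementary inequality $\log(1+v)\le v/\sqrt{1+v}$ gives, for $\Phi=\Phi[N,V]$ with $N,V>0$,
$$
\frac{e^{\Phi^2/(4N)}}V=\frac{(1+V^2/N)^{1/4}}V\le\frac1\Phi .\tag{A.4}
$$

Along a path, the prediction error is
$$
Z[s]-\sum_ja_jh_j[s]\mu_j,\qquad\text{where }Z[s]:=\sum_ja_j(1-h_j[s])\xi_j .\tag{A.5}
$$
Write $Z^*[s]:=\sup_{s'\ge s}|Z[s']|$.

**Lemma A.1 (Properties of the paths).** *For both paths and all $s\ge0$:*

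1. *$h_j[s]^2\,V[s]\le M_j$ for all $j$.*
2. *$\mathbb E Z^*[s]^2\le2\operatorname{Var}Z[s]$ and $\mathbb E Z^*[s]^4\le6(\operatorname{Var}Z[s])^2$.*
3. *$\sup_{s'\le s}D[s']\le\max_{0\le m\le q}\sum_{j\le m}h_j[s]^2(Y_j^2-1)$.*

*Proof.* 1. The case $s=0$ is trivial. On the ridge path, $V[s]\le T/(4s)$ and $h_j[s]^2\le s/\lambda_j$. On the cut-off path, $h_j[s]>0$ forces $h_i[s]=1$ for $i<j$, so that $V[s]\le M_j$.

2. For $s'\ge s$, we can write $1-h_j[s']=c_j(1-h_j[s])$ with $0\le c_1\le\dots\le c_q\le1$. On the ridge path, $c_j=(\lambda_j+s)/(\lambda_j+s')$. On the cut-off path, $c$ consists of zeros, at most one intermediate value, and ones. By summation by parts, $Z[s']$ is a convex combination of zero and the tail sums of $Z[s]$. Lévy's maximal inequality gives $\mathbb P\{Z^*[s]>x\}\le2\mathbb P\{|Z[s]|>x\}$, and both moment bounds follow.

3. For $s'\le s$, we have in the same way $h_j[s']^2=c_jh_j[s]^2$ with $1\ge c_1\ge\dots\ge c_q\ge0$. Hence $D[s']$ is a convex combination of the stated partial sums. ∎

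### A.2. Proof of Theorem 3.1

Let $\ell:=\log(1+M_1)$ and $m:=n-q$. For unknown $\sigma$, we have $\Psi=\nu(e^{\ell/\nu}-1)$. We treat known $\sigma$ as the case $\nu=\infty$, $\Psi=\ell$.

**Lower bound.** Take $a=e_1$, and set $\alpha^2:=\min\{\ell,\nu\}$ and $\varsigma^2:=e^{(\alpha^2-\ell)/\nu}\le1$. Note that $\varsigma=1$ if $\sigma$ is known. Let $\mathbb Q$ be the law of the data when the noise level is $\varsigma$ and
$$
\mu\sim\mathcal N[\alpha e_1,(1-\varsigma^2)I_q].
$$
Under $\mathbb Q$, we have $Y\sim\mathcal N[\alpha e_1,I_q]$, and the remaining coordinates follow $\mathcal N[0,\varsigma^2I_m]$.

Let $\mathbb P_0$ be the law for $\mu=0$ and noise level one. The likelihood ratio of the remaining coordinates has mean one and is at most $\varsigma^{-m}$. Therefore
$$
\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2\le e^{\alpha^2}\varsigma^{-m}=e^\ell\varsigma^2 .
$$
By Cauchy–Schwarz and (A.2), $\mathbb E_{\mathbb Q}\hat\theta\le\varsigma\sqrt P$. By (A.3) at noise level $\varsigma$, $\mathbb E_{\mathbb Q}\hat\theta\ge\alpha-\varsigma\sqrt P$. Hence $P\ge\alpha^2/(4\varsigma^2)$.

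If $\ell\le\nu$, this bound equals $\ell/4$, and $\Psi\le(e-1)\ell$. Otherwise it equals $\nu e^{\ell/\nu}/(4e)$. In both cases $P\ge\Psi/(4e)$. Together with $P\ge1$, this proves the lower bounds.

**Upper bound.** If $\sigma$ is unknown and $m=0$, least squares has price $1+M_1=1+\Psi$. Otherwise, use Definition 4.1 and put $\kappa:=2\sqrt\Psi$. Fix $t\le T$ and $\mu$ as in (A.1). Let $k^*$ be the largest $k$ with $t_k\le t$, so that $\rho_{t_{k^*}}\le2\rho_t$.

For $i\le k^*$, define
$$
W_i:=|z^\top(\hat\beta[t_i]-\beta^*)|/\sqrt{\rho_{t_i}} .
$$
By (2.1), $W_i=|b+vg|$ with $b^2+v^2\le1$ and a standard normal $g$ independent of $\hat\sigma$. In particular, $W_i^2\le1+g^2$, and
$$
\mathbb E\big[W_i^2\,\mathbb 1\{W_i>\kappa\hat\sigma\}\big]\le\mathbb E\big[(1+g^2)e^{(1+g^2)/4}\big]\,\mathbb E e^{-\Psi\hat\sigma^2}\lesssim\mathbb E e^{-\Psi\hat\sigma^2}=:\delta .
$$
For known $\sigma$, we have $\delta=e^{-\ell}$. For unknown $\sigma$,
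$$
\delta=(1+2\Psi/m)^{-m/2}\le(1+\Psi/\nu)^{1-\nu}=e^{-\ell}(1+\Psi/\nu).
$$

If $\hat k\ge k^*$, the test between $\hat k$ and $k^*$ bounds the absolute error by $(2\kappa\hat\sigma+W_{k^*})\sqrt{\rho_{t_{k^*}}}$. If $\hat k=k<k^*$, some test among the indices up to $k+1$ fails. Then $\max_{i\le k+1}W_i>\kappa\hat\sigma$, and the squared error is at most
$$
2^{-k}\rho_0\sum_{i\le k+1}W_i^2\,\mathbb 1\{W_i>\kappa\hat\sigma\}.
$$
Since $\sum_k2^{-k}(k+2)=6$ and $\rho_0\le e^\ell\rho_t$, the mean squared error is
$$
\lesssim(2\kappa+1)^2\rho_t+\delta e^\ell\rho_t\lesssim(1+\Psi)\rho_t .\qquad∎
$$

### A.3. Proof of Lemma 4.1

Fix $a$, $\tau$, and $\mu$ as in (A.1), and put $B[s]:=\sum_jh_j[s]^2\mu_j^2$. This function is continuous and nondecreasing, with $B[0]=0$.

For $|c|\le1/4$,
$$
\log\mathbb E e^{c(Y_j^2-1)}=-c-\tfrac12\log(1-2c)+\frac{c\mu_j^2}{1-2c}\le2c^2+\frac{c\mu_j^2}{1-2c}.
$$
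Hence, for $0\le\gamma\le1/4$,
$$
\log\mathbb E e^{\gamma D[s]}\le2\gamma^2N[s]+2\gamma B[s],\qquad
\log\mathbb E e^{-\gamma D[s]}\le2\gamma^2N[s]-\tfrac23\gamma B[s].\tag{A.6}
$$

Let $0<s\le\bar s$, so that $V[s]\ge3K$, and put $\ell[s]:=\log(V[s]/K)$. Then
$$
N[s]\le K^2,\qquad2N[s]\,\ell[s]\le K^2,\qquad1\le\ell[s]\le K.\tag{A.7}
$$
Indeed, $N[s]>K^2$ would give $\Phi[N[s],V[s]]\ge\Phi[K^2,3K]>K$, which contradicts the definition of $K$. The second inequality then follows from $\Phi[N[s],V[s]]\le K$. The third follows from $3K\le V[s]\le M_1$ and $K\ge L$.

We now bound the two terms of (A.5) at $s=\hat s$.

**Bound on the bias term.** By Cauchy–Schwarz and (A.1),
$$
\Big(\sum_ja_jh_j[\hat s]\mu_j\Big)^2\le\rho_t\sum_j(1+\tau M_j)h_j[\hat s]^2\mu_j^2\le\rho_t\,(1+B[\hat s]).
$$
For $0<x<B[\bar s]$, choose $s\in(0,\bar s)$ with $B[s]=x$. If $B[\hat s]>x$, then $\hat s>s$ and thus $D[s]\le20K$. Markov's inequality with $\gamma=1/(4K)$, together with (A.6) and (A.7), yields
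$$
\mathbb P\{B[\hat s]>x\}\le\exp\Big(5+\frac18-\frac x{6K}\Big).
$$
For $x\ge B[\bar s]$, this probability is zero. Integrating over $x$ gives $\mathbb E B[\hat s]\lesssim K$.

**Bound on the noise term.** For $k\ge0$, let
$$
s_k:=\min\{s\ge0:\tau V[s]\le3Ke^k\}.
$$
Then $\bar s\ge s_0\ge s_1\ge\cdots$, and $s_k=0$ for large $k$. Moreover,
$$
\operatorname{Var}Z[s_k]=\sum_ja_j^2(1-h_j[s_k])^2\le\rho_t(1+\tau V[s_k])\le4Ke^k\rho_t .
$$

Suppose that $s_k>0$. Then $\tau V[s_k]=3Ke^k$, so $\ell:=\ell[s_k]\ge k$. Lemma A.1(1) and (A.1) give $B[s_k]\le1/(\tau V[s_k])\le1$.

If $\hat s<s_k$, then $D[s]>20K$ for some $s<s_k$. By Lemma A.1(3), a partial sum of $D[s_k]$ then exceeds $20K$. These partial sums have independent increments with nonnegative means, so they form a submartingale. Doob's inequality for their exponentials, with $\gamma=\ell/(4K)$, together with (A.6) and (A.7), gives
$$
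\mathbb P\{\hat s<s_k\}\le\exp\Big(-5\ell+\frac\ell{16}+\frac\ell2\Big)\le e^{-4k}.
$$
The bound $e^{-4k}$ holds trivially if $s_k=0$.

Now split according to the events $\{\hat s\ge s_0\}$ and $\{s_{k+1}\le\hat s<s_k\}$. Cauchy–Schwarz and Lemma A.1(2) give
$$
\mathbb E Z[\hat s]^2\le\mathbb E Z^*[s_0]^2+\sum_{k\ge0}\big(\mathbb E Z^*[s_{k+1}]^4\big)^{1/2}e^{-2k}\lesssim K\rho_t .
$$
Both terms of (A.5) thus have second moment $\lesssim K\rho_t$. ∎

### A.4. Proof of Theorems 3.2 and 3.4

**Lower bound for $S$ strata.** Fix $j$ and a stratified predictor with finite price $P$. We use only vectors $a$ and $\mu$ supported on the first $j$ coordinates and regard them as elements of $\mathbb R^j$. Let $d\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^j$.

Some stratum meets this sphere in a set of measure at least $1/S$. On that stratum, the predictor is $a^\top\hat\mu$ for a single estimator $\hat\mu$. Let $A$ be the closed symmetric convex hull of the set. By (A.2), (A.3), the triangle inequality, and Fatou's lemma,
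$$
\mathbb E_0(a^\top\hat\mu)^2\le P/M_j,\qquad\mathbb E_\mu\big(a^\top(\hat\mu-\mu)\big)^2\le P\qquad\text{for all }a\in A\text{ and all }\mu.\tag{A.8}
$$

The body $A$ contains the cone over the set, so it fills at least a fraction $1/S$ of the unit ball $B_2^j$. Let $a[\omega]$ maximize $a^\top\omega$ over $A$. The maximizer is almost everywhere unique and hence odd in $\omega$. Urysohn's inequality [18, Chapter 1] states that
$$
\int a[\omega]^\top\omega\,d\omega\ge\Big(\frac{\operatorname{vol}A}{\operatorname{vol}B_2^j}\Big)^{1/j}.
$$
The right-hand side is at least $S^{-1/j}$. For $x>0$ and $\mu=\sqrt x\,\omega$, the second part of (A.8) therefore gives
$$
J:=\int\mathbb E_{\sqrt x\omega}\big[a[\omega]^\top\hat\mu\big]\,d\omega\ge S^{-1/j}\sqrt x-\sqrt P.\tag{A.9}
$$

We next bound $J$ from above. Since $A$ has nonempty interior, $\hat\mu$ is square integrable under $\mathbb P_0$. Write $\hat\mu=\sum_ib_i\phi_i$ with at most $j$ vectors $b_i$ and orthonormal functions $\phi_i\in L^2(\mathbb P_0)$. The functions $f_i[\omega]:=a[\omega]^\top b_i$ are odd, and $\sum_if_i^2\le P/M_j$ by (A.8).

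Let $\Lambda_\omega:=d\mathbb P_{\sqrt x\omega}/d\mathbb P_0$ and $G_i:=\int f_i[\omega]\Lambda_\omega\,d\omega$. Then $J=\sum_i\mathbb E_0[\phi_iG_i]$. Because $\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]=e^{x\omega^\top\omega'}$ and $f_i$ is odd,
$$
\mathbb E_0G_i^2=\iint f_i[\omega]\,f_i[\omega']\sinh(x\,\omega^\top\omega')\,d\omega\,d\omega' .
$$

The integral operator with this kernel is rotation invariant and annihilates constants. By the Funk–Hecke formula, it acts as a scalar on the spherical harmonics of each degree. For $j\ge2$, these spaces have dimension at least $j$ in every positive degree. Each nonzero eigenvalue $\eta$ therefore has multiplicity at least $j$, which is trivially true for $j=1$ as well.

We compare with the Hilbert–Schmidt norm and use the standard bound $\int e^{c\,\omega^\top\omega'}d\omega\le e^{c^2/(2j)}$:
$$
j\eta^2\le\iint\sinh^2(x\,\omega^\top\omega')\,d\omega\,d\omega'\le\frac{e^{2x^2/j}-1}2\le\frac{x^2}j\,e^{2x^2/j}.
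$$
Thus $|\eta|\le(x/j)e^{x^2/j}$, and Cauchy–Schwarz yields
$$
J^2\le j\sum_i\mathbb E_0G_i^2\le x\,e^{x^2/j}\,P/M_j .
$$

Choose $x=\Phi/2$ with $\Phi=\Phi[j,M_j]$. By (A.4), $J^2\le xP/\Phi$. Inserting this into (A.9) gives $S^{-1/j}\le(1+\sqrt2)\sqrt{P/\Phi}$. Hence $P\ge S^{-2/j}\Phi/6$, which is the first claim of Theorem 3.4.

**Completion of Theorem 3.2.** The case $S=1$ and the bound $\mathsf P_{\rm fit}\ge\mathsf P_{\rm pers}\gtrsim L$ give the lower bound. On the cut-off path, $N[s]\le j$ and $V[s]\le M_j$ for $s\in(j-1,j]$, while $V[s]=0$ for $s\ge q$. Lemma 4.1 now gives the upper bound.

**Completion of Theorem 3.4.** Let $X^\top X=I_p$, so that $\rho_t[z]=\|z\|_2^2/(1+t)$ and $M_j=T$. The lower bound follows from the first claim and $\mathsf P_S\gtrsim L$.

For the upper bound, let $\hat\theta$ be the predictor of Definition 4.1, and let $\hat\beta$ be the estimator of Definition 4.2 on the cut-off path. If $S\le3^p$, then $S^{-2/p}\ge1/9$, and $\hat\beta$ alone suffices.

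Otherwise, put $\varepsilon:=3S^{-1/p}<1$. The unit sphere has an $\varepsilon$-net with at most $(3/\varepsilon)^p=S$ points. Assign $z$ to the net point $c$ closest to $z/\|z\|_2$, and predict
$$
(c^\top z)\,\hat\theta[c]+\big(z-(c^\top z)c\big)^\top\hat\beta .
$$
This is linear in $z$ on each stratum, and $\|z-(c^\top z)c\|_2\le\varepsilon\|z\|_2$. Its price is therefore $\lesssim L+\varepsilon^2(L+\Phi[p,T])\lesssim L+S^{-2/p}\Phi[p,T]$. ∎

### A.5. Proof of Theorem 3.3

The upper bound is Lemma 4.1, and $\mathsf P_{\rm tune}\gtrsim L$ follows from Theorem 3.1. For the remaining term, let $\hat s$ be a common rule with finite price $P$. Fix $s>0$, abbreviate $h_i=h_i[s]$, $N=N[s]$, $V=V[s]$, and $\Phi=\Phi[N,V]$, and let $E:=\{\hat s\le s\}$.

**Bound on $E$ without signal.** Let $j$ attain the maximum in $V$. On $E$, we have $1-h_j[\hat s]\ge1-h_j$. So (A.2) with $a=e_j$ gives $\mathbb E_0[\xi_j^2\mathbb 1_E]\le P/V$. The density of $|\xi_j|$ is at most one, which implies $\mathbb E_0[\xi_j^2\mathbb 1_E]\ge\mathbb P_0\{E\}^3/3$. Hence
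$$
\mathbb P_0\{E\}^3\le3P/V.
$$

**Bound on $E$ under a hidden signal.** Let $x:=\Phi/\sqrt6$ and $\mu_i:=\epsilon_ih_i\sqrt{x/N}$ with independent uniform signs $\epsilon_i$. Then $\sum_ih_i^2\mu_i^2=x$ and $\sum_i\mu_i^4=x^2/N$. The resulting law $\mathbb Q$ of the data satisfies
$$
\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2=\prod_i\cosh(\mu_i^2)\le e^{x^2/(2N)}.
$$
By Cauchy–Schwarz and (A.4),
$$
\mathbb Q\{E\}^6\le\frac{3P}V\,e^{3x^2/(2N)}\le\frac{3P}\Phi .
$$
If $\mathbb Q\{E\}\ge1/2$, this gives $P\ge\Phi/192$.

**Bound on the personalized prediction error.** Suppose instead that $\mathbb Q\{E\}<1/2$. For each choice of signs, consider the patient $a_i:=h_i\mu_i/\sqrt x$, for whom $\|a\|_2=1$. Outside $E$, we have $h_i[\hat s]\ge h_i$ for all $i$, and so $\sum_ia_ih_i[\hat s]\mu_i\ge\sqrt x$. By (A.5),
$$
\sqrt x\,\mathbb 1_{E^c}\le|\hat\theta[a]-a^\top\mu|+Z^*[0].
$$
Take $L^2$ norms over the noise and the signs. By (A.3), Lemma A.1(2), and $P\ge1$,
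$$
x/2\le(\sqrt P+\sqrt2)^2\le6P.
$$
Thus $P\ge\Phi/192$ in both cases. Taking the supremum over $s$ finishes the proof. ∎

### A.6. Proof of Corollary 3.1

Since $N[s]\le q$ and $V[s]\le M_1$, the ratios are $\lesssim1+\Phi[q,M_1]/L$. If $M_1\le q^{1/4}$, then $\Phi[q,M_1]\le q^{1/4}$. Otherwise, $L\gtrsim\log(2q)$ and $\Phi[q,M_1]\le\sqrt{2qL}$. Either way, the stated bound follows.

For $X^\top X=I_p$ and $T=p$, we have $q=p$, $L\asymp\log(2p)$, and $\Phi[p,p]=\sqrt{p\log(1+p)}$. Theorems 3.1 and 3.2 then give the matching lower bound. ∎

### A.7. Proof of Example 5.3

Let $\mu\sim\mathcal N[0,I_p]$ and $\Delta:=\hat\mu-\mu$, and put $b:=-\mathbb E[\Delta^\top\mu]/p$. The vector $\xi-\mu$ is centered and independent of the data. Hence $\mathbb E[\Delta^\top(\xi-\mu)]=p$, that is, $\mathbb E[\Delta^\top\xi]=(1-b)p$.

Bessel's inequality for the orthogonal random vectors $\mu$ and $\xi$ gives
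$$
b^2+(1-b)^2\le\mathbb E\|\Delta\|_2^2/p\le3/4,
$$
so $b\ge(1-1/\sqrt2)/2$. On the other hand, (A.3) with $a=\mu$ gives $bp\le\sqrt P\,\mathbb E\|\mu\|_2\le\sqrt{Pp}$. Therefore $P\ge b^2p\ge p/50$. ∎
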